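# The Exact Price of Martingale Two-Sample Testing Against Weak Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A martingale two-sample test scores each observation with a witness learned from earlier data and compares the normalized sum with a Gaussian quantile. We determine the worst-case statistical cost of this restriction against weak alternatives, meaning those whose density ratio is uniformly close to one. For every permutation test on $n$ randomly labelled observations, on any sample space, there is a martingale test on $(2+o(1))n$ observations with asymptotically at least the same power, simultaneously against all such alternatives. Its statistic is asymptotically standard Gaussian under the null, even with arbitrary dependence on the past, and it never uses about half of the labels. The factor two is optimal among all tests that are valid under this dependence. If the witness may also see future observations without their labels, then under independent sampling the factor is $1+o(1)$, and the conversion needs only polynomially many calls to the given test. The restriction to weak alternatives cannot simply be removed.

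## 1 Introduction

The two-sample problem asks us to decide between
$$H_0:P=Q\quad\text{and}\quad H_1:P\ne Q$$
from observations of two unknown distributions. Permuting the sample labels turns any statistic into a valid test. This is the usual way to calibrate the kernel Maximum Mean Discrepancy (MMD) of Gretton et al. (2012).

Chatterjee and Ramdas (2025) proposed another route. Their martingale MMD (mMMD) test evaluates each new observation with a witness function estimated from the preceding ones. Under the null the scores are martingale differences, and their normalized sum is asymptotically standard Gaussian. The test is somewhat less powerful than the permutation MMD test in their experiments, and they leave its rate optimality open. Against local alternatives the loss in sample size is in fact unbounded (Remark 4.3).

Their construction suggests a question that is not specific to kernels. *Is power lost because of the particular witness, or does every martingale test lose it?* A martingale test must commit to a witness before seeing the next label, whereas a permutation test examines all labels at once. In return, a martingale test can remain valid when later observations depend on earlier labels. We determine the price of this commitment for weak signals.

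### 1.1 Overview of the Results

We compare an arbitrary permutation test on $n$ randomly labelled observations with martingale tests calibrated by the normal quantile. Fix any sequence $\delta_n\to0$, and call $(P,Q)$ *weak* if $|d(P-Q)/d(P+Q)|\le\delta_n$. No assumption is made on the dimension, the smoothness of the distributions or the test statistic.

1. **Twice the data suffice** (Theorem 4.1 and Corollary 4.2). One martingale test on $(2+o(1))n$ observations has at least the power of the given test, up to $o(1)$, at every weak alternative. The first half of its data need not be labelled.
2. **The factor two is optimal** (Theorem 5.1). Suppose a test is valid under arbitrary dependence on the past and uses $c_1n$ unlabelled observations followed by $c_2n$ labelled ones. To match every permutation test at weak alternatives, it needs $c_2\ge1$ and $c_1+c_2\ge2$.
3. **Gaussian calibration alone is free** (Theorem 6.1). Under independent sampling the witness may see all observations without their labels. Then $(1+o(1))n$ observations suffice at weak alternatives, with polynomially many calls to the given test.

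The upper bounds also hold for the paired samples used by mMMD (Section 6.2). These results describe what martingale tests can achieve, and they do not provide a faster test. In particular, we claim no running-time bound for the first construction.

### 1.2 Related Works

The construction of Chatterjee and Ramdas (2025) has been adapted to independence testing (Laumann et al., 2026) and to sequential inference for U-statistics (Li et al., 2026). A recent graph-based martingale test (arXiv:2612.40900) proposes the general class of sequentially updated witnesses as a subject for future work. These papers analyze particular statistics.

Sample splitting also yields Gaussian null distributions, with a known $\sqrt2$ loss in signal strength in high-dimensional models (Kim and Ramdas, 2024; Shekhar et al., 2022). Gerber et al. (2023) show that classifier tests are minimax optimal, up to constant or logarithmic factors, over several nonparametric classes. Tests by prediction and betting have consistency and growth-rate guarantees at fixed alternatives (Lhéritier and Cazals, 2018; Shekhar and Ramdas, 2024; Ramdas, 2026). Our comparison concerns the power function of an arbitrary test, and it identifies the constant.

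The closest idea is due to Koning and van Meer (2025), who make a test sequential by taking its conditional rejection probability under the null. For a permutation test this probability depends on observations that have not yet arrived. Removing that dependence is the main step of this paper. The older passage from distinguishing to predicting is the hybrid argument of Yao (1982).

Our proofs draw on several existing ideas:

- the replacement method behind the invariance principle of Mossel et al. (2010);
- the stabilizing effect of subsampling (Soloff et al., 2024);
- softened likelihood ratio tests, as in private testing (Canonne et al., 2019);
- stick-breaking allocation of variance (Hadad et al., 2021);
- secret sharing (Shamir, 1979), for the lower bound.

## 2 Martingale $z$-Tests

### 2.1 Preliminaries

An observation is a pair $Z=(U,\varepsilon)$ in $\mathcal Z=\mathcal U\times\{-1,1\}$, where $\mathcal U$ is any measurable space. We describe its law $\Lambda$ by
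$$U\sim\mu,\qquad b(u)=\mathbb E[\varepsilon\mid U=u],$$
and write $\mathbb E_\Lambda$ for expectation under independent sampling from $\Lambda$.

In the *randomly labelled* two-sample problem, $\varepsilon$ is a fair coin, and $U$ is drawn from $P$ if $\varepsilon=1$ and from $Q$ otherwise. Then $\mu=(P+Q)/2$ and $b=d(P-Q)/d(P+Q)$. We write $\Phi$ for the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$.

**Definition 2.1.** A *randomization test of level $\alpha$* is a measurable $\varphi:\mathcal Z^n\to[0,1]$ such that
$$2^{-n}\sum_{e\in\{-1,1\}^n}\varphi(u,e)\le\alpha\qquad\text{for every }u\in\mathcal U^n.$$

Every level-$\alpha$ permutation test qualifies, because its average over the labellings with given group sizes is at most $\alpha$. This includes tests that train a kernel or a classifier on the labelled data and retrain it for each permutation.

**Definition 2.2.** A law of $(Z_1,\dots,Z_N)$ is a *martingale null* if
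$$\mathbb P(\varepsilon_i=1\mid Z_1,\dots,Z_{i-1},U_i)=\tfrac12\qquad\text{for all }i.$$
A *martingale $z$-test of mesh $\tau$* is a test of the form
$$\Psi=\mathbf 1\{G>z\},\qquad G=\sum_{i=1}^N\varepsilon_ia_i,\qquad a_i=a_i(Z_1,\dots,Z_{i-1};U_i),$$
where $\sum_ia_i^2=1$ and $\max_i|a_i|\le\tau$ for every data set.

The function $u\mapsto a_i(Z_1,\dots,Z_{i-1};u)$ is the witness at time $i$. Since the squared increments sum to one, $G$ equals its own self-normalized version.

Martingale nulls include independent sampling with $P=Q$. They also include randomized experiments in which a treatment has no effect on its own outcome but affects later outcomes, or later recruitment, in any way.

### 2.2 Deriving the Test

Given all the $U_i$, the conditional null expectation of $\varphi$ is a martingale as the labels are revealed. Its increments are not admissible scores, because they depend on future $U_i$. We could substitute earlier unlabelled observations $V_i$ for the future ones. But each time the true $U_i$ arrived and replaced $V_i$, the process would move in a way that no score reproduces.

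We therefore never remove $V_i$. Write a function of one observation as
$$h(u,e)=h^+(u)+e\,h^-(u),$$
and make the substitution
$$h(U_i,\varepsilon_i)\ \longmapsto\ h^+(V_i)+\varepsilon_i\,h^-(U_i)\tag{2.1}$$
in every coordinate of the test. This leaves the expectation unchanged under every $\Lambda$. Also, $U_i$ now appears only multiplied by $\varepsilon_i$, so the result is exactly a sum of admissible martingale increments.

The difficulty is that (2.1) is a signed operation, so its output need not lie in $[0,1]$. When $b$ is small, however, the two parts of $h$ are nearly uncorrelated, and (2.1) nearly preserves variance. We show that, after $\varphi$ is smoothed, the whole path can be kept close to $[0,1]$ at negligible cost. A final step turns this bounded martingale into one with unit quadratic variation.

## 3 Null Distribution

**Proposition 3.1.** There is a universal constant $C$ such that every martingale $z$-test of mesh $\tau$ satisfies, under every martingale null,
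$$\sup_x|\mathbb P(G\le x)-\Phi(x)|\le C\tau^{2/5}.$$

*Proof.* For martingale differences $\xi_i$ of total variance one, the bound of Heyde and Brown (1970), in the form given by Haeusler (1988), states that the Kolmogorov distance of their sum from $\Phi$ is at most
$$C\Big(\sum_i\mathbb E\xi_i^4+\mathbb E\Big|\sum_i\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]-1\Big|^2\Big)^{1/5}.$$
Apply it conditionally on $U_1$, with $\xi_i=\varepsilon_ia_i$ and $\mathcal F_{i-1}=\sigma(Z_1,\dots,Z_{i-1},U_i)$. The first term is at most $\tau^2$ and the second is zero. ∎

Validity thus does not depend on how the witnesses are chosen.

## 4 Power of Martingale $z$-Tests

The following is our main result. It is proved in Appendix A.

**Theorem 4.1.** For all $\alpha,\eta\in(0,1)$ there are $\delta>0$ and $n_0$, depending only on $\alpha$ and $\eta$, with the following property. Let $\varphi$ be any level-$\alpha$ randomization test on $n\ge n_0$ observations. Then there is a martingale $z$-test $\Psi$ of mesh $\eta$ on $N_1+N_2$ observations, with $N_1,N_2\le(1+\eta)n$, that ignores the first $N_1$ labels and satisfies
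$$\mathbb E_\Lambda\Psi\ \ge\ \mathbb E_\Lambda\varphi-\eta-2n\,\mu(|b|>\delta)\qquad\text{for every law }\Lambda.\tag{4.1}$$

The test $\Psi$ depends only on $\varphi$, $\alpha$ and $\eta$. Neither $\mu$ nor $b$ needs to be known or consistently estimable.

**Corollary 4.2.** Let $\delta_n\to0$, and let $\varphi_n$ be level-$\alpha$ randomization tests on $n$ observations from arbitrary spaces $\mathcal U_n$. There are martingale $z$-tests $\Psi_n$ on $(2+o(1))n$ observations such that:

1. their statistics converge to $\mathrm N(0,1)$ uniformly over all martingale nulls;
2. $\liminf_n(\mathbb E_{\Lambda_n}\Psi_n-\mathbb E_{\Lambda_n}\varphi_n)\ge0$ whenever $n\mu_n(|b_n|>\delta_n)\to0$.

*Proof.* Let $\eta_n\to0$ so slowly that $\delta(\alpha,\eta_n)\ge\delta_n$ and $n_0(\alpha,\eta_n)\le n$ for all large $n$. Apply Theorem 4.1 and Proposition 3.1. ∎

Multiplying $\Psi_n$ by $\alpha/(\alpha+C\eta_n^{2/5})$ gives finite-sample level $\alpha$ under all martingale nulls, with the same asymptotic power.

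The condition in the corollary allows $n\int b_n^2\,d\mu_n\to\infty$, so contiguity is not required. For suitable $\delta_n$ it covers local alternatives with bounded scores and the small-bump perturbations used in minimax lower bounds. It also covers $\mathrm N(0,I)$ against $\mathrm N(m_n,I)$ in any dimension when $\|m_n\|^2\log n\to0$.

**Remark 4.3 (the mMMD witness).** No constant factor suffices for mMMD itself. Fix a bounded characteristic kernel and a nondegenerate $P$. Let $dQ_n/dP=1+h/\sqrt n$, with $h$ bounded and centered, and run mMMD on $\lceil Cn\rceil$ pairs.

Under $P=Q$, Chatterjee and Ramdas (2025) show that the statistic is asymptotically $\mathrm N(0,1)$ and that the sum of its squared increments is asymptotic to a positive multiple of $\log n$. The $i$th increment has variance $O(1/i)$. Discarding all pairs after the first $n/\log n$ therefore changes the statistic by $o_{\mathbb P}(1)$. By contiguity the same holds under $(P,Q_n)$. The law of the retained pairs is within $o(1)$ of the null in total variation, so the power tends to $\alpha$ for every $C$.

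## 5 Optimality

The next theorem applies to every test that is valid under martingale nulls, whatever its form.

**Theorem 5.1.** Fix $\alpha\in(0,1)$ and $h>0$. For all large $n$ there is a finite family $\mathcal A_n$ of pairs $(P,Q)$ on a finite set, each with $|b|=h/\sqrt n$, such that the following hold in the randomly labelled problem.

1. Some level-$\alpha$ permutation test on $n$ observations has power tending to $\Phi(h-z)$, uniformly on $\mathcal A_n$.
2. Let $\Psi_n$ be any tests on $N_1+N_2$ observations that ignore the first $N_1$ labels, where $N_k/n\to c_k\in[0,\infty)$. If their level over all martingale nulls is at most $\alpha+o(1)$, then
$$\limsup_n\ \min_{\mathcal A_n}\mathbb E\Psi_n\le\Phi(h\sqrt t-z),\qquad t=\min\{c_2,\ (c_1+c_2-1)_+\}.$$

Matching the permutation test thus requires $c_2\ge1$ and $c_1+c_2\ge2$. By Theorem 4.1 these conditions are also sufficient up to $o(1)$, since labelled observations can serve as unlabelled ones.

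The last term of (4.1) cannot be dropped, even if two is replaced by a larger constant.

**Proposition 5.2.** For all $\alpha,\beta\in(0,1)$ there are pairs $(P_n,Q_n)$ on three points with the following properties. A level-$\alpha$ randomization test on $n$ observations has limiting power at least $1-\beta$. Every sequence of martingale $z$-tests on $O(n)$ observations with mesh tending to zero has limiting power $\alpha$.

Both results are proved in Appendix B.

## 6 Extensions

### 6.1 Witnesses That See the Unlabelled Sample

In a *look-ahead* martingale $z$-test, $a_i$ may also depend on all of $U_1,\dots,U_N$ and on independent random bits. Conditioning on these shows that Proposition 3.1 still holds whenever the labels are independent fair coins given all the $U_i$. This covers independent sampling with $P=Q$, but not every martingale null.

**Theorem 6.1.** For all $\alpha,\eta\in(0,1)$ there are $\delta>0$ and $n_0$ with the following property. For every level-$\alpha$ randomization test $\varphi$ on $n\ge n_0$ observations, some look-ahead martingale $z$-test of mesh $\eta$ on at most $(1+\eta)n$ observations satisfies (4.1). It is computed with $O_{\alpha,\eta}(n^7)$ evaluations of $\varphi$.

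Thus, against weak signals, the factor two comes entirely from validity under dependence. The Gaussian critical value costs nothing asymptotically.

### 6.2 Paired Samples

Suppose we observe pairs $(X_i,Y_i)\sim P\times Q$ on a Polish space, as mMMD does. Fix a Borel linear order. Let $U_i$ be the sorted pair, and let $\varepsilon_i$ record whether $X_i$ comes first, with ties decided by a coin.

Randomization tests are now tests calibrated by swaps within pairs. Martingale nulls are the laws under which each pair is exchangeable given the past. Scores are antisymmetric functions of the pair, such as the mMMD scores $\hat f_i(X_i)-\hat f_i(Y_i)$, although ours need not have this additive form.

Put $v=d(P-Q)/d(P+Q)$. Then $b(x,y)=(v(x)-v(y))/(1-v(x)v(y))$, so $|v|\le\delta$ implies $|b|\le2\delta$. The next result extends Theorems 4.1 and 6.1, up to an error that vanishes at weak alternatives, to tests that permute all $2n$ points.

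**Proposition 6.2.** Let $n\ge3$. For every level-$\alpha$ permutation test $\varphi$ of two samples of size $n$, there is a level-$\alpha$ randomization test $\varphi'$ on the $n$ pairs such that, for all $P$ and $Q$,
$$\mathbb E\varphi'\ge\mathbb E\varphi-\alpha^{-1}\big(n^{-1/4}+2\theta\big)^{1/2},\qquad\theta=\tfrac12\int v^2\,d(P+Q).$$

The proofs for this section are in Appendix C.

## 7 Conclusion and Future Work

Against weak alternatives, martingale tests with a Gaussian critical value can asymptotically match any permutation test. They need no more labels to first order, and at most twice as many observations. No test that is valid under all martingale nulls has a better guarantee.

Two questions remain. We do not know whether the factor two can always be attained in polynomial time. We also do not know the best constant for unrestricted alternatives when the test must be valid under martingale nulls but need not have a Gaussian statistic.

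## References

- *A graph based two-sample test using martingales.* arXiv:2612.40900.
- Canonne, C., Kamath, G., McMillan, A., Smith, A. and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. *STOC*.
- Chatterjee, A. and Ramdas, A. (2025). A martingale kernel two-sample test. arXiv:2510.11853.
- Gerber, P., Han, Y. and Polyanskiy, Y. (2023). Minimax optimal testing by classification. *COLT*.
- Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *JMLR* 13.
- Hadad, V., Hirshberg, D., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.
- Haeusler, E. (1988). On the rate of convergence in the central limit theorem for martingales with discrete and continuous time. *Ann. Probab.* 16.
- Heyde, C. and Brown, B. (1970). On the departure from normality of a certain class of martingales. *Ann. Math. Statist.* 41.
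- Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* 30.
- Koning, N. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.
- Laumann, F., Liu, Z. and Barahona, M. (2026). A martingale kernel independence test. arXiv:2605.22549.
- Lhéritier, A. and Cazals, F. (2018). A sequential non-parametric multivariate two-sample test. *IEEE Trans. Inf. Theory* 64.
- Li, W., Cai, L. and Hu, Q. (2026). Martingalized U-statistics-based sequential inference: a blessing of degeneracy. arXiv:2611.00753.
- Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. Math.* 171.
- Ramdas, A. (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.
- Shamir, A. (1979). How to share a secret. *Commun. ACM* 22.
- Shekhar, S., Kim, I. and Ramdas, A. (2022). A permutation-free kernel two-sample test. *NeurIPS*.
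- Shekhar, S. and Ramdas, A. (2024). Nonparametric two-sample testing by betting. *IEEE Trans. Inf. Theory* 70.
- Soloff, J., Barber, R. and Willett, R. (2024). Bagging provides assumption-free stability. *JMLR* 25.
- Yao, A. (1982). Theory and applications of trapdoor functions. *FOCS*.

# Supplementary Materials

## A Proof of Theorem 4.1

Replacing $b$ by $b\mathbf 1\{|b|\le\delta\}$ preserves $\mu$ and changes the law of one observation by at most $\mu(|b|>\delta)/2$ in total variation. The two tests together use at most $3n$ labels. It therefore suffices to prove $\mathbb E\Psi\ge\mathbb E\varphi-\eta$ when $|b|\le\delta$.

Set
$$N=\lceil(1+\eta/2)n\rceil,\qquad\rho=(1+\eta/4)^{-1/2},\qquad r=\frac{1+\rho}2,\qquad K=\sup_{k\ge1}kr^{k/2}.$$
Take $p=p(r)\in(2,3)$ from Lemma D.2, take $\zeta$ and $M$ from Lemma D.3, and put $\kappa=\zeta/3$. Apart from $N$, these constants depend only on $\alpha$ and $\eta$. We assume $\delta\le1/8$ and $\rho\le(1-2\delta)r$, and we decrease $\delta$ further at the end. Put $\gamma=\sqrt\delta$.

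The data consist of $N$ unlabelled observations $V_1,\dots,V_N$, followed by $Z_1,\dots,Z_N$, followed by $M$ further observations.

### A.1 Smoothing the Test

Let $\ell(u)\le\alpha$ be the average of $\varphi(u,\cdot)$. Replacing $\varphi$ by the larger test $\varphi+(1-\varphi)(\alpha-\ell)/(1-\ell)$, we may assume $\ell\equiv\alpha$. Applying Lemma D.1 for each $u$ gives a test $\varphi_1$ with three properties: its label average is $\alpha$, flipping one label changes it by at most $2\gamma$, and $\mathbb E\varphi_1\ge\mathbb E\varphi-2\gamma$.

Add a symbol $\ast$ for a deleted observation, and let $\mathcal Z_\ast=\mathcal Z\cup\{\ast\}$. For a law $\Lambda'$, let $\Lambda'_\ast$ be its mixture with the point mass at $\ast$, with weights $\rho$ and $1-\rho$. Conditioning on the mixture component gives
$$\operatorname{Var}_{\Lambda'_\ast}h\ge\rho\operatorname{Var}_{\Lambda'}h.\tag{A.1}$$

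Define $\psi$ on $\mathcal Z_\ast^N$ as the average of $\varphi_1$ over all ordered $n$-tuples of distinct undeleted positions. Set $\psi=\alpha$ if fewer than $n$ positions are undeleted. Let
$$\mathsf Sh=\rho h+(1-\rho)h(\ast),\qquad F=\mathsf S^{\otimes N}\psi.$$
The function $F$ is symmetric, takes values in $[0,1]$ and has label average $\alpha$. Flipping one label changes it by at most $2\gamma$. Moreover,
$$\mathbb E_{\Lambda_\ast}F\ge\mathbb E\varphi-2\gamma-\pi_n,\qquad\pi_n:=\mathbb P\big(\mathrm{Bin}(N,\rho^2)<n\big)\to0.\tag{A.2}$$

### A.2 The Signed Martingale

We define four operators from functions on $\mathcal Z_\ast$ to functions of $(V,U,\varepsilon)\sim\mu\times\Lambda$:
$$\begin{aligned}
\mathsf Ah&=(1-\rho)h(\ast)+\rho h^+(U)+\rho\varepsilon h^-(U),&\qquad\mathsf Dh&=\rho h^-(U),\\
\mathsf Oh&=(1-\rho)h(\ast)+\rho h^+(V),&\mathsf Th&=\mathsf Oh+\varepsilon\,\mathsf Dh.
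\end{aligned}$$
In coordinate $j$ they use $(V_j,U_j,\varepsilon_j)$. Put
$$X_i=\big(\mathsf T^{\otimes i}\otimes\mathsf O^{\otimes(N-i)}\big)F,\qquad\Delta_i=\big(\mathsf T^{\otimes(i-1)}\otimes\mathsf D\otimes\mathsf O^{\otimes(N-i)}\big)F.$$
Then $X_0=\alpha$ and $X_i=X_{i-1}+\varepsilon_i\Delta_i$. The variable $\Delta_i$ depends only on $V_1,\dots,V_N$, $Z_1,\dots,Z_{i-1}$ and $U_i$.

Let $\Lambda^\circ$ be the law with marginal $\mu$ and $b=0$. Assign the *input law* $\Lambda_\ast$ to $\mathsf A$ and $\mathsf T$, and the input law $\Lambda^\circ_\ast$ to $\mathsf O$. We claim that each $\mathsf R\in\{\mathsf A,\mathsf T,\mathsf O\}$ satisfies, with its input law,
$$\mathsf R1=1,\qquad\mathbb E\mathsf Rh=\mathbb Eh,\qquad\sup|\mathsf Rh|\le2\sup|h|,\qquad\operatorname{Var}\mathsf Rh\le r\operatorname{Var}h.\tag{A.3}$$

Only the last property needs proof. For $\mathsf A$ and $\mathsf O$ it follows from (A.1). Under either $\Lambda$ or $\Lambda^\circ$,
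$$\operatorname{Var}(\varepsilon h^-)\ge(1-\delta^2)\|h^-\|_2^2,\qquad|\operatorname{Cov}(h^+,\varepsilon h^-)|\le\delta\,\|h^-\|_2\sqrt{\operatorname{Var}h^+}.$$
It follows that
$$\operatorname{Var}h\ \ge\ (1-2\delta)\big\{\operatorname{Var}h^++\operatorname{Var}(\varepsilon h^-)\big\}\ \ge\ \tfrac12\big\{\operatorname{Var}h^++\|h^-\|_2^2\big\}.\tag{A.4}$$
Since $\operatorname{Var}\mathsf Th=\rho^2\{\operatorname{Var}h^++\operatorname{Var}(\varepsilon h^-)\}$, the claim for $\mathsf T$ follows from (A.1) and (A.4).

In particular, $\mathbb EX_N=\mathbb E_{\Lambda_\ast}F$. By (A.3) and Lemma D.2, the three operators are contractions in $L^2$ and in $L^p$. Applying them one coordinate at a time shows that their tensor products are contractions too.

Let $\mathbb E_j$ and $\operatorname{Var}_j$ denote expectation and variance over coordinate $j$ alone, and let $L=\sum_j(\mathrm{Id}-\mathbb E_j)$.

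**Lemma A.1.** (i) $\|LX_i\|_2\le K$ for every $i$.

(ii) Apply any operators from $\{\mathsf A,\mathsf T,\mathsf O\}$ to all coordinates of $F$ except $j$, and call the resulting random function of coordinate $j$ $h$. Put $g=(1-\rho)h(\ast)+\rho h^+$ and $f=\rho h^-$. Then
$$\mathbb Ef(U_j)^2\le\frac{4K}N,\qquad\mathbb E\big(g(V_j)-g(U_j)\big)^2\le\frac{8K}N,\qquad\mathbb E|f(U_j)|^p\le\frac{4K\gamma^{p-2}}N.$$
In particular, the bounds for $f(U_j)$ apply to $\Delta_j$.

*Proof.* Let $F=\sum_{J\subseteq[N]}F_J$ be the Hoeffding decomposition under the product of the input laws. By (A.3), the tensor product of the operators maps $F_J$ to the $J$th component of the output, with norm at most $r^{|J|/2}\|F_J\|_2$. The operator $L$ multiplies that component by $|J|$. Since $\|F\|_2\le1$, this proves (i).

The same argument applies to $F=\mathsf S^{\otimes N}\psi$. Indeed, for any law $\Lambda'$ on $\mathcal Z_\ast$, the map $\mathsf S:L^2(\Lambda'_\ast)\to L^2(\Lambda')$ fixes constants and preserves means. By (A.1) it multiplies variances by at most $\rho$. Hence, under any product law,
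$$\sum_j\mathbb E\operatorname{Var}_jF\le\sup_kk\rho^k\le K.\tag{A.5}$$

For (ii), let $F^\pm$ be the two parts of $F$ in coordinate $j$. Fix $U_j$ and $V_j$ and use contractivity in the other coordinates. It then suffices to prove the bounds for $\rho F^-(U_j,\cdot)$ and $\rho\{F^+(V_j,\cdot)-F^+(U_j,\cdot)\}$, with those coordinates drawn from their input laws.

At least half of the other coordinates share an input law. Give coordinate $j$ that law too. Symmetry and (A.5) yield $\mathbb E\operatorname{Var}_jF\le2K/N$. By (A.1) and (A.4),
$$\rho^2\,\mathbb E\big[\operatorname{Var}_\mu F^++\|F^-\|_{L^2(\mu)}^2\big]\le4K/N.$$
This gives the first two bounds. The third follows because $|F^-|\le\gamma$. ∎

### A.3 The Martingale Stays Near the Unit Interval

Let $\Gamma$ be the convex $C^2$ function that vanishes on $[0,1]$ and has
$$\Gamma''(x)=\min\{1,\operatorname{dist}(x,[0,1])/\kappa\}.$$
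Since $\Gamma\ge0$ and $\Gamma''\le1$, we have $(\Gamma')^2\le2\Gamma$. Put $\xi=6K(\delta+\gamma^{(p-2)/2}/\kappa)$.

**Lemma A.2.** $\mathbb E\Gamma(X_i)\le\xi$ for every $i$.

*Proof.* The variable $(\mathsf A^{\otimes i}\otimes\mathsf O^{\otimes(N-i)})F$ is an average of values of $F$, so $\Gamma$ vanishes on it. Replace its $i$ factors $\mathsf A$ by $\mathsf T$, one at a time. In the notation of Lemma A.1, one replacement changes $g(U)+\varepsilon f(U)$ into $g(V)+\varepsilon f(U)$.

Condition on the other coordinates, and put
$$H_U(x)=\mathbb E[\Gamma(x+\varepsilon f(U))\mid U]-\Gamma(x).$$
Since $g(U)$ and $g(V)$ have the same law, the change in the expectation of $\Gamma$ equals $\mathbb E[H_U(g(V))-H_U(g(U))]$. The function $\Gamma''$ takes values in $[0,1]$ and is $1/\kappa$-Lipschitz. Thus, with $f=f(U)$,
$$|H_U'(x)|\le\delta|f|+\min\{|f|,f^2/\kappa\}\le\delta|f|+|f|^{p/2}/\kappa.$$
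By Cauchy–Schwarz and Lemma A.1, the change is at most
$$\sqrt{32}\,K\big(\delta+\gamma^{(p-2)/2}/\kappa\big)/N\le\xi/N.$$
There are at most $N$ replacements. ∎

Under an alternative, $X_i$ may have a large drift, so Lemma A.2 does not control its maximum. We instead control its quadratic variation outside $[0,1]$. Define
$$R_i=\tfrac12\big\{\Gamma(X_{i-1}+\Delta_i)+\Gamma(X_{i-1}-\Delta_i)\big\}-\Gamma(X_{i-1})\ge0.$$

**Lemma A.3.** $\sum_i\mathbb ER_i\le4K\xi^{1/4}$.

*Proof.* The Jensen gap $w\Gamma(x)+(1-w)\Gamma(y)-\Gamma(wx+(1-w)y)$ is concave in $w$ and vanishes at $w=0,1$. Its value at $w=(1+b)/2$ is therefore at least $1-|b|$ times its value at $w=1/2$.

Let $\bar X_i$ be the conditional expectation of $X_i$ given everything except $\varepsilon_i$. The preceding observation, Jensen's inequality and convexity give, in turn,
$$(1-\delta)\,\mathbb ER_i\le\mathbb E[\Gamma(X_i)-\Gamma(\bar X_i)]\le\mathbb E[\Gamma(X_i)-\Gamma(\mathbb E_iX_i)]\le\mathbb E[\Gamma'(X_i)(X_i-\mathbb E_iX_i)].$$
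The numbers $\mathbb E[\Gamma'(X_i)(X_i-\mathbb E_jX_i)]$ are nonnegative for all $j$, and by symmetry they are equal for $j\le i$. By Lemmas A.1 and A.2 their sum is
$$\mathbb E[\Gamma'(X_i)\,LX_i]\le K\sqrt{2\xi}.$$
Hence $\mathbb ER_i\le2K\sqrt\xi/i$. We also have $\mathbb ER_i\le\mathbb E\Delta_i^2/2\le2K/N$. The geometric mean of the two bounds is $2K\xi^{1/4}(Ni)^{-1/2}$, and summing over $i$ proves the lemma. ∎

### A.4 Completing the Proof

Define $c:\mathbb R\to[-2\kappa,1+2\kappa]$ as follows. It is the identity on $[-\kappa,1+\kappa]$. Its derivative falls linearly from one to zero as the distance from $[0,1]$ grows from $\kappa$ to $2\kappa$, and is zero beyond that. Then
$$|c''|\le\Gamma''/\kappa\ \text{ a.e.},\qquad|x-c(x)|\le|\Gamma'(x)|.$$
The second inequality gives $\mathbb Ec(X_N)\ge\mathbb EX_N-\sqrt{2\xi}$.

Define
$$d_i=\tfrac12\big\{c(X_{i-1}+\Delta_i)-c(X_{i-1}-\Delta_i)\big\},\qquad W_i=\alpha+\sum_{j\le i}\varepsilon_jd_j.$$
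Each $d_i$ is known before $\varepsilon_i$ is revealed, and $|d_i|\le|\Delta_i|$. The functions $\Gamma/\kappa\pm c$ are convex, so $|c(X_i)-c(X_{i-1})-\varepsilon_id_i|\le R_i/\kappa$. Therefore
$$\max_i|W_i-c(X_i)|\le\kappa^{-1}\sum_iR_i.$$

Let $\mathcal E$ be the event that $\sum_iR_i\le\kappa^2$ and $\sum_i|\Delta_i|^p\le\zeta$. By Markov's inequality,
$$\mathbb P(\mathcal E^c)\le4K\xi^{1/4}/\kappa^2+4K\gamma^{p-2}/\zeta.$$
On $\mathcal E$, all $W_i$ lie in $[-\zeta,1+\zeta]$, we have $\sum_i|d_i|^3\le\zeta$, and $W_N\ge c(X_N)-\kappa$.

Let $\Psi$ be the test that Lemma D.3 builds from the $d_i$, with zero scores on the unlabelled observations. By (A.2),
$$\mathbb E\Psi\ge\mathbb E\varphi-\Big(\frac\eta2+\kappa\Big)-\Big(2\gamma+\sqrt{2\xi}+2\,\mathbb P(\mathcal E^c)+M\delta\Big)-\pi_n.$$
The first bracket is at most $5\eta/8$. The second tends to zero with $\delta$, uniformly in $n$, $\varphi$ and $\Lambda$. Choose $\delta$ so that it is at most $\eta/8$. Then choose $n_0$ so that $\pi_n\le\eta/8$ and $N+M\le(1+\eta)n$ for all $n\ge n_0$. ∎

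## B Proofs of Results from Section 5

### B.1 Proof of Theorem 5.1

Let $\mathbb F$ be a finite field of characteristic two with $|\mathbb F|>n^3$, and let $\chi:\mathbb F\to\{-1,1\}$ be a nontrivial additive character. Let $g$ be a polynomial of degree less than $n$ with $g(0)\ne0$. Define $\mu_g$ as the law of
$$U=(T,g(T),S),$$
where $T$ is uniform on $\mathbb F\setminus\{0\}$ and $S$ is independent and uniform on $\mathbb F$. Put $\delta=h/\sqrt n$, $\sigma=\chi(g(0)S)$ and $b_g=\delta\sigma$. Since $b_g$ has mean zero, $(1\pm b_g)\mu_g$ are probability measures for large $n$. These pairs form $\mathcal A_n$.

**Part 1.** With probability at least $1-1/n$, the points $T_1,\dots,T_n$ are distinct. Interpolation then recovers $g$, and hence every $\sigma_i$, without using the labels. On this event, apply the one-sided permutation test with statistic $n^{-1/2}\sum_i\varepsilon_i\sigma_i$. Otherwise accept.

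The pairs $(\varepsilon_i,\sigma_i)$ have fair marginals and correlation $h/\sqrt n$, whatever $g$ is. The statistic therefore converges to $\mathrm N(h,1)$. Its permutation distribution has mean $o_{\mathbb P}(1)$ and variance $1+o_{\mathbb P}(1)$, so the hypergeometric central limit theorem shows that the critical value tends to $z$.

**Part 2.** Append unused observations if necessary, so that there are at least $n$. Draw $g$ uniformly, sample the data, and replace every label that the test does not use by a fair coin. Call the joint law $\mathbb P$. Obtain $\mathbb P'$ from $\mathbb P$ by also replacing all labels from time $n$ onward by fair coins. We first show that the data law under $\mathbb P'$ is close to a martingale null.

The values of a uniform polynomial of degree less than $n$ at any $n$ or fewer distinct points are independent and uniform. Hence $(U_1,\dots,U_{n-1})$ is independent of $g(0)$, which is uniform on $\mathbb F\setminus\{0\}$.

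Let $\mathbb Q_0$ be the law of these $n-1$ points with independent fair labels. Under $\mathbb P'$, the first $n-1$ observations have $\mathbb Q_0$-density
$$D=\frac1{|\mathbb F|-1}\sum_{k\ne0}\ \prod_{i\in I}\big(1+\delta\varepsilon_i\chi(kS_i)\big)>0,$$
where $I$ is the set of used labels before time $n$. Orthogonality of characters gives
$$\mathbb E_{\mathbb Q_0}D^2\le1+\frac{(1+\delta^2)^n}{|\mathbb F|-1}=1+o(1).$$

Define $\mathbb Q$ by drawing the first $n-1$ observations from $\mathbb Q_0$ and the rest from their conditional law under $\mathbb P'$. Each label is fair given the past and the current $U_i$, so $\mathbb Q$ is a martingale null. Its total variation distance from the data law under $\mathbb P'$ is $\frac12\mathbb E_{\mathbb Q_0}|D-1|=o(1)$. Thus $\mathbb E_{\mathbb P'}\Psi_n\le\alpha+o(1)$.

On the joint space that includes $g$, the likelihood ratio $d\mathbb P/d\mathbb P'$ is the product of $1+\delta\varepsilon_i\sigma_i$ over the used labels from time $n$ onward. Their number is
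$$\big(N_1+N_2-\max\{N_1,n-1\}\big)_+=(t+o(1))n.$$
The corresponding signs $\varepsilon_i\sigma_i$ are independent, with mean $0$ under $\mathbb P'$ and mean $\delta$ under $\mathbb P$. The Neyman–Pearson lemma and the central limit theorem give
$$\mathbb E_{\mathbb P}\Psi_n\le\Phi(h\sqrt t-z)+o(1).$$
When $t=0$, this holds because the likelihood ratio tends to one in $L^2$. The minimum power over $\mathcal A_n$ is at most this average power. ∎

### B.2 Proof of Proposition 5.2

Let $P_n$ put mass $\lambda/n$ at $1$, let $Q_n$ put mass $\lambda/n$ at $-1$, and let both put their remaining mass at $0$. Then $b(u)=u$. Let $J$ be the number of nonzero observations.

Reject when $2^{-J}\le\alpha$ and $\varepsilon_i=U_i$ at every nonzero observation. This is a level-$\alpha$ randomization test. Its limiting power is $\mathbb P(\mathrm{Poisson}(\lambda)\ge\log_2(1/\alpha))$, which exceeds $1-\beta$ for large $\lambda$.

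For a martingale $z$-test on $O(n)$ observations we have $J=O_{\mathbb P}(1)$. The sum $G'=\sum_i\varepsilon_ia_i\mathbf 1\{U_i=0\}$ is a martingale under the alternative. Its increments are at most the mesh $\tau_n$, and its conditional variances sum to a value in $[1-\tau_n^2J,1]$. By the martingale central limit theorem, $G'$ converges to $\mathrm N(0,1)$. Finally, $|G-G'|\le\tau_nJ\to0$ in probability. ∎

## C Proofs of Results from Section 6

### C.1 Proof of Theorem 6.1

As in Appendix A, we may assume $|b|\le\delta$. Build $F$ directly from $\varphi$, without adjusting its level or applying Lemma D.1, and take $V_i=U_i$. Then $\mathsf T=\mathsf A$, so $X_i\in[0,1]$ for every label sequence, and $X_0\le\alpha$. The second-moment bound of Lemma A.1 still applies.

Replace $X_i$ by $1-(1-X_i)(1-\alpha)/(1-X_0)$. This increases $X_i$, keeps it in $[0,1]$ and shrinks its increments. We now have
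$$X_0=\alpha,\qquad\mathbb EX_N\ge\mathbb E\varphi-\pi_n,\qquad\sum_i\mathbb E\Delta_i^2\le4K.$$

**Estimating the increments.** Before this rescaling, $X_0$ and each $\Delta_i$ are means of bounded variables that can be simulated with at most two evaluations of $\varphi$. Use $N^6$ random seeds, the same for all label prefixes, to form estimates $\hat\Delta_i$. By Hoeffding's inequality and a union bound over at most $2^N$ prefixes, with probability $1-o(1)$ every estimate has error at most $N^{-2}$. Call this event $\mathcal G$. It depends only on the seeds and the $U_i$. With the true labels, $\mathbb E[\mathbf 1_{\mathcal G}\sum_i\hat\Delta_i^2]\le K':=8K+1$.

**Removing large increments.** Fix a large $B$ and put $t=\zeta/B$. Build a label sequence $e$ recursively, computing $\hat\Delta_i$ from $e_1,\dots,e_{i-1}$. Set $e_i=\varepsilon_i$ if $|\hat\Delta_i|\le t$, and let $e_i$ be a fresh fair coin otherwise. Put
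$$A_i=\mathbf 1\Big\{\sum_{j\le i}\hat\Delta_j^2\le B\Big\},\qquad Y_i=\alpha+\sum_{j\le i}A_je_j\hat\Delta_j.$$
On $\mathcal G$, every $Y_i$ lies in $[-1/N,1+1/N]$.

Condition on the seeds and the $U_i$. By the chain rule, $\mathrm{KL}(\varepsilon\,\|\,e)$ is at most $\delta^2$ times the expected number of indices with $|\hat\Delta_i|>t$ under the true labels. Its expectation on $\mathcal G$ is thus at most $\delta^2K'/t^2$. Under the true labels, $\mathbb P(\mathcal G,\,A_N=0)\le K'/B$. Pinsker's inequality now gives
$$\mathbb E[Y_N\mathbf 1_{\mathcal G}]\ge\mathbb E\varphi-o(1)-3K'/B-3\delta\sqrt{K'}/t.\tag{C.1}$$

**Averaging out the coins.** Run $J$ copies of this construction on the same data and seeds, with independent coins. Let $\bar Y_i$ be the average of their $Y_i$, and let $d_i$ be the average of their $A_i\hat\Delta_i\mathbf 1\{|\hat\Delta_i|\le t\}$. By Jensen's inequality, $\sum_i|d_i|^3\le tB=\zeta$.

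Put $W_i=\alpha+\sum_{j\le i}\varepsilon_jd_j$. The difference $\bar Y_i-W_i$ contains only the coin terms. It is a martingale with variance at most $B/J$, so
$$\mathbb P\big(\max_i|\bar Y_i-W_i|>\zeta/2\big)\le4B/(J\zeta^2).$$
For large $N$, Lemma D.3 applied to the $d_i$ gives a test with
$$\mathbb E\Psi\ge\mathbb E[Y_N\mathbf 1_{\mathcal G}]-\eta/2-\zeta/2-M\delta-8B/(J\zeta^2).$$
Combine this with (C.1), and choose $B$, $J$, $\delta$ and $n_0$ in that order. The test uses $N+M$ observations and $O(JN^7)$ evaluations of $\varphi$. ∎

### C.2 Proof of Proposition 6.2

Averaging $\varphi$ over permutations within each sample preserves its level and power, so assume it is symmetric within each sample. Let $\bar\varphi\le\alpha$ be its average over all permutations, and let $\ell$ be its average over swaps within pairs.

The test $\varphi'=\varphi\min\{1,\alpha/\ell\}$ is a level-$\alpha$ randomization test, and $\varphi-\varphi'\le|\ell-\bar\varphi|/\alpha$. It suffices to prove
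$$\mathbb E(\ell-\bar\varphi)^2\le n^{-1/4}+2\theta.$$
This is trivial for $\theta>1/2$, so assume $\theta\le1/2$.

Put $\psi=\varphi-\bar\varphi$ and $\bar P=(P+Q)/2$. The left side equals $\mathbb E[\psi(Z')\psi(Z'')]$. Here $Z'$ consists of independent pairs with density $1-v(x)v(y)$ relative to $\bar P\times\bar P$, and $Z''$ is obtained by swapping an independent uniform subset $J$ of these pairs.

**Reduction to the null.** Given $J$, the product $\psi(Z')\psi(Z'')$ is invariant under permutations of the $y$ values within $J$ and within $J^c$. We may therefore average the density over these permutations. On a block of $k$ pairs the average is
$$\sum_{j=0}^k(-1)^j\binom kj^{-1}e_j(v(x))\,e_j(v(y)),$$
where $e_j$ is the elementary symmetric polynomial of degree $j$. The terms are orthogonal under $\bar P^{\otimes2k}$, with squared norms $\theta^{2j}$. The chi-square divergence of the two blocks together from $\bar P^{\otimes2n}$ is thus at most $(1-\theta^2)^{-2}-1\le4\theta^2$. Replacing the law of $Z'$ by $\bar P^{\otimes2n}$ therefore costs at most $2\theta$.

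**The null case.** Condition on the pooled sample, treating its $2n$ points as distinct. Then $\psi$ is a mean-zero function of a uniform $n$-subset. The passage from $Z'$ to $Z''$ is a symmetric Markov operator $\mathsf K$ that exchanges $\mathrm{Bin}(n,1/2)$ uniformly chosen points with the complement. Directly,
$$\operatorname{tr}\mathsf K^2=(n+1)\binom{2n}n4^{-n}\le\frac{n+1}{\sqrt{\pi n}}.$$
Each eigenspace of $\mathsf K$ on mean-zero functions is a representation of the symmetric group $S_{2n}$ with no trivial or sign component. For $n\ge3$ it therefore has dimension at least $2n-1$. Every such eigenvalue has absolute value at most $n^{-1/4}$, and so $\langle\psi,\mathsf K\psi\rangle\le n^{-1/4}$. ∎

## D Technical Results

For $b\in[-1,1]^n$, let $\mathbb E_b$ denote expectation over independent signs with means $b_i$.

**Lemma D.1.** Let $0<\delta\le1/2$ and $\gamma=\sqrt\delta$. Let $\phi:\{-1,1\}^n\to[0,1]$ satisfy $\mathbb E_0\phi=\alpha$. There is $\phi_1:\{-1,1\}^n\to[0,1]$, depending measurably on $\phi$, such that $\mathbb E_0\phi_1=\alpha$, flipping one sign changes $\phi_1$ by at most $2\gamma$, and
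$$\mathbb E_b\phi_1\ge\mathbb E_b\phi-2\gamma\qquad\text{for all }b\in[-\delta,\delta]^n.$$

*Proof.* The last inequality is affine in each $b_i$, so it suffices to check it on $\{-\delta,\delta\}^n$. The other requirements define a compact convex set. By the minimax theorem, it suffices to satisfy the inequality for each mixture of these finitely many product laws separately.

Let $D$ be the density of such a mixture relative to the uniform law. Flipping one sign changes $\log D$ by at most $\log\frac{1+\delta}{1-\delta}\le4\delta$. Let $\phi_1$ be $(\log D-t)/(2\gamma)$ truncated to $[0,1]$, with $t$ chosen so that $\mathbb E_0\phi_1=\alpha$. A flip changes $\phi_1$ by at most $2\gamma$.

The product $(\phi-\phi_1)(D-e^t)$ is nonpositive unless $e^t<D<e^{t+2\gamma}$, and in that range it is at most $2\gamma D$. Hence
$$\mathbb E_0[(\phi-\phi_1)D]=\mathbb E_0[(\phi-\phi_1)(D-e^t)]\le2\gamma.$$
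Among all solutions of the original constraints, choose the one of least Euclidean norm. It is a semialgebraic, hence Borel, function of $\phi$. ∎

**Lemma D.2.** For every $r<1$ there is $p\in(2,3)$ such that every linear operator $\mathsf R$ satisfying (A.3) obeys $\|\mathsf Rh\|_p\le\|h\|_p$ for all bounded $h$.

*Proof.* We use the truncation argument of real interpolation. By homogeneity and continuity, assume $h=1+x$ with $\mathbb Ex=0$, and put $y=\mathsf Rx$.

For $t\ge0$, let $x_1$ be $x$ truncated to $[-t,t]$, and let $x_2=x-x_1$. Then $y=(\mathsf Rx_1-\mathbb Ex_1)+(\mathsf Rx_2-\mathbb Ex_2)$, and the first term has absolute value at most $3t$. Therefore
$$\mathbb E(|y|-3t)_+^2\le r\,\mathbb E(|x|-t)_+^2.\tag{D.1}$$

Let $p=2+q$ with $0<q<1/8$, and define
$$A(s)=\frac{s^2}2+\int_1^\infty\frac{(|s|-t)_+^2}2\,qt^{q-1}\,dt,\qquad B(s)=\frac{|1+s|^p-1-ps}{p(p-1)}.$$
Both functions and their first derivatives vanish at zero. Their second derivatives are $A''(s)=\max\{1,|s|\}^q$ and $B''(s)=|1+s|^q$. In particular $A(s)\le3^q\cdot9A(s/3)$, so (D.1) gives
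$$\mathbb EA(y)\le3^qr\,\mathbb EA(x).$$

We next compare $A$ and $B$. Put $m=\max\{1,|s|\}$. For $w\in[0,1]$, both $\max\{1,w|s|\}$ and $|1+ws|$ are at most $2m$. Each is at least $qm$ outside a set of $w$ of measure at most $4q$. By Taylor's formula with integral remainder, $A(s)$ and $B(s)$ both lie between
$$\tfrac12q^q(1-8q)\,s^2m^q\qquad\text{and}\qquad\tfrac12\,2^qs^2m^q.$$
Each is therefore at most $C_q=2^q/\{q^q(1-8q)\}$ times the other, and $C_q\to1$ as $q\to0$.

Choose $q$ with $C_q^2\,3^qr\le1$. Then $\mathbb EB(y)\le\mathbb EB(x)$, which is the claim because $\mathbb Ex=\mathbb Ey=0$. ∎

The last lemma is a discrete form of the classical time change that turns a continuous martingale into Brownian motion.

**Lemma D.3.** For all $\alpha,\eta\in(0,1)$ there are $\zeta\in(0,\eta/8]$ and an integer $M$ with the following property. Let $d_i$ be known before $\varepsilon_i$ is revealed, for $i\le N$, and put $W_i=\alpha+\sum_{j\le i}\varepsilon_jd_j$. From these one can compute, recursively, a martingale $z$-test of mesh $\eta$ that uses $M$ further labels. Suppose these labels are independent, independent of the $d_i$ and the earlier labels, and have means in $[-\delta,\delta]$. Then, on the event
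$$\Big\{W_i\in[-\zeta,1+\zeta]\text{ for all }i\le N,\quad\sum_i|d_i|^3\le\zeta\Big\},$$
the conditional rejection probability given $(d_i,\varepsilon_i)_{i\le N}$ is at least $W_N-\eta/2-M\delta$.

*Proof.* Put $\nu=\eta/8$, $M=\lceil\nu^{-2}\rceil$ and $\omega=\nu\min\{\alpha,1-\alpha\}/3$. Start from $s_0=1$ and $x_0=-z$. Let
$$u_i=\frac{(1-\nu)d_i}{\Phi'(x_{i-1})}$$
if this has absolute value at most $\nu$, and let $u_i=0$ otherwise. Define
$$a_i=s_{i-1}u_i,\qquad s_i=s_{i-1}\sqrt{1-u_i^2},\qquad x_i=\frac{x_{i-1}+\varepsilon_iu_i}{\sqrt{1-u_i^2}}.$$
For the last $M$ labels take $a_i=s_N/\sqrt M$. For every data set, $|a_i|\le\nu$ and $\sum_ia_i^2=1$. Also, $s_ix_i=\sum_{j\le i}\varepsilon_ja_j-z$ for $i\le N$.

The test therefore rejects exactly when $x_N+M^{-1/2}\sum_{i>N}\varepsilon_i>0$. Coupling the last labels with fair coins and applying the Berry–Esseen theorem, we find that this has conditional probability at least $\Phi(x_N)-\nu-M\delta$.

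It remains to compare $\Phi(x_N)$ with $W_N$. Let $m$ be the minimum of $\Phi'$ on $\{x:\omega\le\Phi(x)\le1-\omega\}$. For $x$ in this set and $|v|\le1/2$,
$$\Big|\Phi\Big(\frac{x+v}{\sqrt{1-v^2}}\Big)-\Phi(x)-v\Phi'(x)\Big|\le C_\omega|v|^3,\tag{D.2}$$
because the second-order terms cancel by $\Phi''(x)=-x\Phi'(x)$. Choose
$$\zeta=\min\{\omega,\ (\nu m)^3,\ \omega m^3/C_\omega\}.$$

Work on the stated event, and put $W_i'=\nu\alpha+(1-\nu)W_i\in[2\omega,1-2\omega]$. We claim that
$$|\Phi(x_i)-W_i'|\le C_\omega m^{-3}\sum_{j\le i}|d_j|^3\le\omega.$$
This holds at $i=0$. If it holds at $i-1$, then $\Phi(x_{i-1})\in[\omega,1-\omega]$. Since $|d_i|\le\nu m$, the value $u_i$ is not reset to zero, and (D.2) gives the claim at $i$.

Hence $\Phi(x_N)\ge W_N'-\omega\ge W_N-2\nu$. The rejection probability is at least $W_N-3\nu-M\delta$, which proves the lemma. ∎
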